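# A Short Regret Analysis of Linear Dueling Bandits with Post-serving Context, Delays and Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound of Oh (2026) for RCDP-UCB, an algorithm for linear dueling bandits with post-serving contexts, delayed feedback and corrupted outcomes. For a parametric post-serving map, the bound is $\widetilde O(d(\sqrt T+\mathcal C+\mathcal D))$. The proof rests on two observations. Filling in each pending outcome with its fitted value turns delay into corruption without changing the estimator. The reciprocal determinant of the design matrix is a supermartingale whose drift controls the exploration bonuses. No elliptical potential lemma, matrix concentration or separate analysis of clipped rounds is needed. We also determine how much regularization the bound requires when the post-serving map is learned at a slower rate.

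## 1. Introduction

Many interactive systems learn from comparisons, since people rank two options more easily than they score one. Dueling bandits (Yue et al., 2012) model such feedback, and their linear contextual version (Saha, 2021) ties each outcome to a difference of feature vectors. In applications, some features appear only after the options are served. The outcome may also arrive late or be falsified.

Oh (2026) introduced RCDP-UCB to handle these three effects together. The main result of that paper, its Theorem 5.2, is

$$
R_T=\widetilde O(A_T+B_T),\qquad A_T=d(\sqrt T+\mathcal C+\mathcal D),\qquad B_T=T^{1-a}d_x^{a}(1+\sqrt d). \tag{1}
$$

Here $d$ and $d_x$ are the total and pre-serving dimensions, $\mathcal C$ is the corruption budget, and $\mathcal D$ measures delay. The exponent $a\in(0,1/2]$ is the rate at which the post-serving map is learned.

We prove (1) for the same algorithm by a more elementary argument, compared with the original in Table 1.

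*Table 1. Ingredients of the two proofs.*

| Task | Oh (2026) | This paper |
|---|---|---|
| Summing the bonuses | A split into clipped and unclipped rounds, the elliptical potential lemma, and two uses of a generalization based on matrix Bernstein | One conditional expectation of a determinant ratio |
| Pending and corrupted outcomes | An auxiliary map, its Hessian, and a split into five sums | One substitution and one inner product |
| Stochastic delays | A lemma of Howson et al. (2023) | Markov's inequality |
| Outcome noise | The self-normalized bound, cited | The same bound, proved in the text |

Our contributions are the following.

- **A Short Proof.** Appendices A and B contain the whole argument. Its probabilistic inputs are Hoeffding's lemma and the inequalities of Markov, Jensen and Ville.
- **Fewer Hypotheses.** The post-serving noise may be degenerate and may depend on the past. Stochastic delays need not be sub-Gaussian.
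- **The Role of Regularization.** The original theorem leaves the regularizer $\lambda$ unspecified, and its proof produces $\sqrt{d_x}$ where (1) has $d_x^a$. We give a bound for every $\lambda>0$, which yields (1) for $d_x^{1-2a}\le\lambda\le d$. An example shows that the lower endpoint is necessary up to logarithmic factors.

## 2. Related Work

**Linear Contextual Dueling Bandits.** Optimistic algorithms for this model were analyzed by Saha (2021) and Bengs et al. (2022). Our one-round estimate is the usual calculation for a greedy first arm and an optimistic second arm; see also Verma et al. (2025). We bound the outcome noise by the method of mixtures (de la Peña et al., 2004), following Abbasi-Yadkori et al. (2011).

**Robustness to Adversarial Corruption.** He et al. (2022) introduced the uncertainty weights used here, together with the observation that they cap the influence of each corrupted sample. Di et al. (2025) carried them over to dueling bandits.

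**Delayed Feedback Mechanisms.** Howson et al. (2023) obtained an additive delay penalty for generalized linear bandits. Oh (2026) observed that weights computed from all played features also cap the influence of pending samples. We express that observation through imputation by fitted values, a device familiar from batch Gaussian process optimization (Desautels et al., 2014). Wang et al. (2026) and Schlisselberg et al. (2026) analyze other algorithms for delayed dueling and linear bandits, respectively. We know of no other proof of (1).

**Post-serving Contexts.** Kirschner and Krause (2019) studied contexts that are drawn from known distributions and revealed after the action. Wang et al. (2023) introduced the model with a learned mean, along with the generalized elliptical potential lemma used by Oh. That lemma assumes independent noise with covariance bounded below in every direction. Here the noise vanishes on the pre-serving coordinates and also affects the weights, so the lemma does not apply as stated.

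The closest argument to ours is the expected elliptical potential lemma of Efroni et al. (2021). It treats unweighted designs by combining Jensen's inequality, Azuma's inequality and the usual potential lemma. We keep their Jensen step. A single supermartingale replaces the other two steps and also handles the weights.

## 3. Problem Formulation

**Basic Setup with Post-serving Contexts.** In round $t\in[T]$, the learner sees $x_{t,1},\dots,x_{t,K}\in\mathcal X\subseteq\mathbb R^{d_x}$ and picks arms $a_t,b_t$. It then sees their post-serving contexts $y_{t,a_t},y_{t,b_t}\in\mathbb R^{d_y}$, whose means are given by an unknown map $\phi_*$. Put $d=d_x+d_y$ and

$$
z_{t,k}=(x_{t,k},y_{t,k}),\quad z^*_{t,k}=(x_{t,k},\phi_*(x_{t,k})),\quad \Delta z_t=z_{t,a_t}-z_{t,b_t},\quad \Delta z_t^*=z^*_{t,a_t}-z^*_{t,b_t}.
$$

Let the $\sigma$-field $\mathcal F_t$ contain all earlier rounds, including unrevealed outcomes, and the current pre-serving contexts and arms. Let $\mathcal G_t\subseteq\mathcal F_{t+1}$ also contain $y_{t,a_t},y_{t,b_t}$. For a link function $g$ and an unknown parameter $\Theta_*$, the features and the true outcome $l_t\in\{0,1\}$ satisfy

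$$
\mathbb E[z_{t,k}\mid\mathcal F_t]=z^*_{t,k},\qquad \mathbb E[l_t\mid\mathcal G_t]=g(\langle\Theta_*,\Delta z_t\rangle).
$$

**Feedback Delay.** The outcome of round $s$ is delayed by an integer $\tau_s\ge0$. The rounds reported by the end of round $t$ form the set $\mathcal H_t=\{s\in[t]:s+\tau_s\le t\}$.

**Feedback Corruption.** An adversary replaces $l_s$ by a reported outcome $o_s\in\{0,1\}$, subject only to $\sum_s|o_s-l_s|\le\mathcal C$.

**Regret Definition.** Let $k_t^*$ maximize $\langle\Theta_*,z^*_{t,k}\rangle$ over $k$. Then

$$
r_t=\tfrac12\langle\Theta_*,\,2z^*_{t,k_t^*}-z^*_{t,a_t}-z^*_{t,b_t}\rangle,\qquad R_T=\sum_{t=1}^Tr_t.
$$

## 4. RCDP-UCB

We number the assumptions as in Oh (2026). Below, $\Theta_t$ and $\widehat\phi_t$ are the estimates available after round $t$.

**Assumption 4.1.** The link $g:\mathbb R\to[0,1]$ is $C^1$. It satisfies $\dot g\ge\kappa>0$ on an interval containing the margins $\langle\Theta_*,\Delta z_s\rangle$ and $\langle\Theta_t,\Delta z_s\rangle$ for $s\le t\le T$.

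**Assumption 4.2.** $\|\Theta_*\|_2\le M$.

**Assumption 4.3.** There are $C_0>0$ and $a\in(0,1/2]$ such that, for each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\sup_{x\in\mathcal X}\|\widehat\phi_t(x)-\phi_*(x)\|_2\le C_0\sqrt{d_x}\,t^{-a}\log(t/\delta).
$$

**Assumption 4.4.** $\|z_{t,k}\|_2\le1/2$ for all $t,k$.

**Assumption 4.5.** Either the delays are independent with mean $\mu_\tau$, or they are arbitrary with $\sum_s\tau_s\le\Lambda$. Set $\mathcal D=\max(1,\mu_\tau,\sqrt\Lambda)$, where the parameter of the inactive regime may be omitted.

These statements record how the original proof uses its assumptions. The interval in Assumption 4.1 is its "domain of interest." Assumption 4.3 is introduced there for i.i.d. samples, but is applied to the algorithm's own predictors. The convention $\mathcal D\ge1$ comes from its Lemma A.2.

**The algorithm.** Fix $\lambda,\alpha>0$ and exploration widths $c_t$. Start from $V_0=\lambda I$, $\Theta_0=0$ and any $\widehat\phi_0$. Write $\|v\|_A=\sqrt{v^\top Av}$. Round $t$ has three steps.

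1. With $\widehat z_{t,k}=(x_{t,k},\widehat\phi_{t-1}(x_{t,k}))$, play
$$
a_t\in\arg\max_k\langle\Theta_{t-1},\widehat z_{t,k}\rangle,\qquad
b_t\in\arg\max_k\Big\{\langle\Theta_{t-1},\widehat z_{t,k}\rangle+c_t\|\widehat z_{t,k}-\widehat z_{t,a_t}\|_{V_{t-1}^{-1}}\Big\}. \tag{2}
$$
2. Observe $\Delta z_t$ and, with $\alpha/0=\infty$, set
$$
w_t=\|\Delta z_t\|_{V_{t-1}^{-1}},\qquad\omega_t=\min(1,\alpha/w_t),\qquad V_t=V_{t-1}+\kappa\omega_t\Delta z_t\Delta z_t^\top.
$$
3. Update $\widehat\phi_t$, and let $\Theta_t$ solve the estimating equation
$$
\lambda\Theta_t+\sum_{s\in\mathcal A_t}\omega_s\big(g(\langle\Theta_t,\Delta z_s\rangle)-o_s\big)\Delta z_s=0. \tag{3}
$$

For the logistic link, (3) defines the weighted regularized maximum likelihood estimator. Oh's displayed loss uses $\mathcal A_t=\mathcal H_{t-1}$, while the pseudocode refers to the available outcomes. We allow any $\mathcal H_{t-1}\subseteq\mathcal A_t\subseteq\mathcal H_t$.

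## 5. Regret Analysis

The analysis must bridge two mismatches. The matrix $V_t$ counts every played round, but the estimator uses only reported rounds. The regret depends on the mean features $\Delta z_t^*$, but $V_t$ and its weights depend on the realized features $\Delta z_t$.

Fix $\delta\in(0,1)$ and define

$$
L_t=d\log\Big(1+\frac{\kappa t}{d\lambda}\Big)+2\log\frac1\delta,\qquad N=3\mathcal D\log\frac{eT}{\delta},\qquad
\beta_t=\frac12\sqrt{\frac{L_t}{\kappa}}+\sqrt\lambda M+\alpha(\mathcal C+N).
$$

The notation $\widetilde O$ hides logarithmic factors and the dependence on $\kappa$, $M$ and $C_0$.

**Lemma 5.1 (Estimation Error Bound).** *Under Assumptions 4.1, 4.2, 4.4 and 4.5, with probability at least $1-2\delta$,*

$$
\|\Theta_t-\Theta_*\|_{V_t}\le\beta_t\qquad\text{for all }0\le t\le T.
$$

**Theorem 5.2 (Regret Upper Bound).** *Under the same assumptions, let $\beta_t\le c_t\le c$ for all $t\in[T]$. Put*

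$$
Q=(\kappa^{-1}+\lambda^{-1})L_T,\qquad\varepsilon_t=\max_k\|\widehat z_{t,k}-z^*_{t,k}\|_2.
$$

*With probability at least $1-3\delta$,*

$$
R_T\le M+3c\Big(\sqrt{QT}+\frac{Q}{2\alpha}\Big)+\Big(2M+\frac{3c}{\sqrt\lambda}\Big)\sum_{t=2}^T\varepsilon_t. \tag{4}
$$

*Suppose also that Assumption 4.3 holds, and take $c_t=2\beta_t$, $\alpha=\sqrt d/(\mathcal C+\mathcal D)$ and $1\le\lambda\le d$. Then, with probability at least $1-4\delta$,*

$$
R_T=\widetilde O\Big(d(\sqrt T+\mathcal C+\mathcal D)+T^{1-a}\sqrt{d\,d_x/\lambda}\Big). \tag{5}
$$

*In particular, (1) holds whenever $d_x^{1-2a}\le\lambda\le d$.*

*Proof Sketch.* Imputing the pending outcomes makes $\Theta_t$ a full-data estimator with at most $\mathcal C+N$ altered labels, which gives Lemma 5.1. The selection rule then bounds $r_t$ by a multiple of $\|\Delta z_t^*\|_{V_{t-1}^{-1}}$ plus prediction error. Whenever this norm is large, $1/\det V_t$ contracts in conditional expectation. A deterministic upper bound on $\det V_T$ limits the total contraction.

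For $a=1/2$, the range of $\lambda$ includes $\lambda=1$. For $a<1/2$, the next result shows that its lower endpoint cannot be dropped.

**Proposition 5.3 (Necessity of Regularization).** *Let $a\in(0,1/2)$, $d=d_x+1$, $\lambda\ge1$ and $T\ge6$ satisfy $T^{-a}\sqrt{d\,d_x/\lambda}\le1/4$. There are an instance and predictors satisfying Assumptions 4.1–4.5, with $M=\kappa=C_0=\mathcal D=1$ and $\mathcal C=0$, on which RCDP-UCB with $c_t=2\beta_t$ and $\alpha=\sqrt d$ has*

$$
R_T\ge\tfrac14T^{1-a}\sqrt{d\,d_x/\lambda}
$$

*with probability at least $1-2\delta$.*

When $T$ is a sufficiently large fixed power of $d$, the ratio of this lower bound to $A_T+B_T$ has order $\sqrt{d_x^{1-2a}/\lambda}$. Thus (1) requires $\lambda\ge d_x^{1-2a}$, up to logarithmic factors.

**Remark 5.4 (Comparison with the Original Statement).** For any constant $\lambda>0$, (4) gives the prediction term $T^{1-a}\sqrt{d\,d_x}$ derived in Oh's appendix. Taking $\lambda=d$ reduces it to $T^{1-a}\sqrt{d_x}$, which improves on $B_T$ by a factor of at least $d_x^a$.

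The radius displayed in Oh's Lemma 5.1 omits a $\kappa$-dependent constant and the logarithmic factor multiplying $\mathcal D$. Both occur in its proof, and our $\beta_t$ retains them. Theorem 5.2 also covers the displayed formula when it is evaluated at a confidence parameter $\delta'$ with $\log(1/\delta')=\beta_T^2/d=\widetilde O(1)$. Twice that radius lies between $\beta_T$ and $\widetilde O(\sqrt d)$, so (4) again gives (5).

Complete proofs of the three results are in Appendices A, B and C.

## 6. Conclusion and Discussion

Imputation lets one confidence argument cover both delay and corruption. The reciprocal determinant lets one potential argument cover both feature noise and clipping. Together they reduce the analysis of RCDP-UCB to elementary inequalities.

**Limitations.** As in the original work, tuning requires an upper bound on $\mathcal C+\mathcal D$, and the predictor's rate is assumed. Inequality (4) itself holds for arbitrary predictors. We do not revisit Oh's separate minimax lower bound.

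---

# Supplementary Material

We use two classical facts.

- *Hoeffding's lemma.* If $\eta$ has mean zero and takes values in an interval of length one, then $\mathbb Ee^{x\eta}\le e^{x^2/8}$ for all real $x$.
- *Ville's inequality.* A nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

Put $J_t=\det(V_t/\lambda)$. Since $\operatorname{tr}V_t\le d\lambda+\kappa t$, the AM–GM inequality for the eigenvalues gives

$$
\log J_t+2\log(1/\delta)\le L_t. \tag{6}
$$

## A. Proof of Lemma 5.1

### Step 1: Counting Pending Outcomes

Let $n_t=\#\{s<t:\tau_s\ge t-s\}$. Since $\mathcal A_t\supseteq\mathcal H_{t-1}$, we have $|[t]\setminus\mathcal A_t|\le1+n_t$.

For adversarial delays, as in Oh (2026), $\Lambda\ge1+2+\dots+n_t$. Hence $1+n_t\le1+\sqrt{2\Lambda}\le N$.

For stochastic delays, independence and Markov's inequality give

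$$
\mathbb E\,2^{n_t}=\prod_{s<t}\big(1+\mathbb P(\tau_s\ge t-s)\big)\le\exp\Big(\sum_{s<t}\frac{\mu_\tau}{t-s}\Big)\le(eT)^{\mu_\tau}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $t\le T$ satisfies $1+n_t\le\mu_\tau\log_2(eT)+\log_2(2T/\delta)\le N$.

### Step 2: Bounding the Outcome Noise

Let $S_t=\sum_{s\le t}\omega_s\big(l_s-g(\langle\Theta_*,\Delta z_s\rangle)\big)\Delta z_s$. Both $\omega_s$ and $\Delta z_s$ are $\mathcal G_s$-measurable, and $\omega_s^2\le\omega_s$. Hoeffding's lemma, applied conditionally on $\mathcal G_s$, therefore shows that

$$
\exp\big(2\sqrt\kappa\,\langle v,S_t\rangle-\tfrac12\|v\|_{V_t}^2\big)
$$

is an $(\mathcal F_{t+1})$-supermartingale for each $v\in\mathbb R^d$. Integrating over $v$ and normalizing gives the supermartingale $J_t^{-1/2}\exp\big(2\kappa\|S_t\|^2_{V_t^{-1}}\big)$, which starts at $1$. By Ville's inequality and (6), with probability at least $1-\delta$,

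$$
\|S_t\|_{V_t^{-1}}\le\tfrac12\sqrt{L_t/\kappa}\qquad\text{for all }t\le T.
$$

### Step 3: Turning Delay into Corruption

Work on the events of Steps 1 and 2, and fix $t$. For $s\le t$, define

$$
\widetilde o_s=\begin{cases}o_s,&s\in\mathcal A_t,\\ g(\langle\Theta_t,\Delta z_s\rangle),&s\notin\mathcal A_t.\end{cases}
$$

Then $\sum_{s\le t}|\widetilde o_s-l_s|\le\mathcal C+N$. Imputed rounds have zero residual, so (3) holds with the labels $\widetilde o_s$ and the sum over all $s\le t$. With $h=\Theta_t-\Theta_*$, it rearranges to

$$
\lambda h+\sum_{s\le t}\omega_s\big(g(\langle\Theta_t,\Delta z_s\rangle)-g(\langle\Theta_*,\Delta z_s\rangle)\big)\Delta z_s
=S_t-\lambda\Theta_*+\sum_{s\le t}\omega_s(\widetilde o_s-l_s)\Delta z_s.
$$

The right side has $V_t^{-1}$-norm at most $\beta_t$, because $\|\lambda\Theta_*\|_{V_t^{-1}}\le\sqrt\lambda M$ and $\omega_s\|\Delta z_s\|_{V_t^{-1}}\le\omega_sw_s\le\alpha$. By Assumption 4.1, the inner product of the left side with $h$ is at least $\|h\|_{V_t}^2$. Thus $\|h\|_{V_t}^2\le\beta_t\|h\|_{V_t}$. ∎

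## B. Proof of Theorem 5.2

Write $w_t^*=\|\Delta z_t^*\|_{V_{t-1}^{-1}}$. Both $w_t^*$ and $V_{t-1}$ are $\mathcal F_t$-measurable.

### Step 1: Instantaneous Regret

Work on the event of Lemma 5.1 and fix $t$. With $v_k=\widehat z_{t,k}-\widehat z_{t,a_t}$, put

$$
u_k=\langle\Theta_*,v_k\rangle,\qquad m_k=\langle\Theta_{t-1},v_k\rangle,\qquad\rho_k=c_t\|v_k\|_{V_{t-1}^{-1}}.
$$

Since $c_t\ge\beta_{t-1}$, we have $|u_k-m_k|\le\rho_k$. By (2), $m_{b_t}\le0$ and $b_t$ maximizes $m_k+\rho_k$. Hence

$$
2u_{k_t^*}-u_{b_t}\le2(m_{b_t}+\rho_{b_t})-(m_{b_t}-\rho_{b_t})\le3\rho_{b_t}.
$$

The left side differs from $2r_t$ by at most $4M\varepsilon_t$. Also $\rho_{b_t}\le c\,(w_t^*+2\varepsilon_t/\sqrt\lambda)$. Therefore

$$
r_t\le\tfrac32c\,w_t^*+\big(2M+3c/\sqrt\lambda\big)\varepsilon_t. \tag{7}
$$

### Step 2: The Reciprocal Determinant

Put $\nu=(\kappa^{-1}+\lambda^{-1})^{-1}$ and $\zeta=\min(\alpha,\sqrt{Q/T})$. The quantity $q_t=\omega_tw_t^2=w_t\min(w_t,\alpha)$ satisfies

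$$
\zeta(w_t-\zeta)\le q_t\le1/\lambda.
$$

The lower bound is trivial if $w_t\le\zeta$, and otherwise $q_t\ge\zeta w_t$. The upper bound follows from $\|\Delta z_t\|_2\le1$. The rank-one determinant formula now gives

$$
\frac{J_{t-1}}{J_t}=\frac1{1+\kappa q_t}=1-\frac{q_t}{\kappa^{-1}+q_t}\le1-\nu q_t\le1-\nu\zeta(w_t-\zeta).
$$

The last expression is affine in $w_t$ and no longer involves the weight. Jensen's inequality gives $\mathbb E[w_t\mid\mathcal F_t]\ge w_t^*$, so

$$
\mathbb E\Big[\frac{J_{t-1}}{J_t}\,\Big|\,\mathcal F_t\Big]\le1-\nu\zeta(w_t^*-\zeta)\le e^{-\nu\zeta(w_t^*-\zeta)}.
$$

Thus $Y_t=J_t^{-1}\exp\big(\nu\zeta\sum_{s\le t}(w_s^*-\zeta)\big)$ satisfies $\mathbb E[Y_t\mid\mathcal F_t]\le Y_{t-1}$ and $Y_0=1$. By Markov's inequality, $Y_T\le1/\delta$ with probability at least $1-\delta$. On this event, (6) and $Q=L_T/\nu$ give

$$
\sum_{t=1}^Tw_t^*\le\zeta T+\frac Q\zeta\le2\sqrt{QT}+\frac Q\alpha. \tag{8}
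$$

### Step 3: Cumulative Regret

Jensen's inequality gives $\|z^*_{1,k}\|_2\le1/2$, so $r_1\le M$. Summing (7) over $t\ge2$ and applying (8) proves (4).

Next apply Assumption 4.3 at confidence $\delta/T$ in each round. With probability at least $1-\delta$,

$$
\sum_{t=2}^T\varepsilon_t\le C_0\sqrt{d_x}\,\log(T^2/\delta)\sum_{t=1}^{T-1}t^{-a}\le2C_0\sqrt{d_x}\,T^{1-a}\log(T^2/\delta).
$$

Under the stated tuning, $\alpha(\mathcal C+N)\le3\sqrt d\log(eT/\delta)$. We may therefore take $c=2\beta_T=\widetilde O(\sqrt d)$. Moreover,

$$
Q=\widetilde O(d),\qquad Q/\alpha=\widetilde O\big(\sqrt d\,(\mathcal C+\mathcal D)\big),\qquad2M+3c/\sqrt\lambda=\widetilde O\big(\sqrt{d/\lambda}\big).
$$

Substituting these into (4) gives (5). Finally, $\lambda\ge d_x^{1-2a}$ implies $\sqrt{d_x/\lambda}\le d_x^a$, which gives (1). ∎

## C. Proof of Proposition 5.3

### Step 1: The Instance

Put $\varepsilon=\sqrt{d_x}\,T^{-a}$ and $\gamma=\varepsilon\sqrt{d/\lambda}\le1/4$. There is no delay or corruption, and every post-serving context is zero. Take two arms, with

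$$
\Theta_*=(1,0,\dots,0),\qquad x_{t,1}=0,\qquad x_{t,2}=(-\gamma,0,\dots,0).
$$

Let $\widehat\phi_t(x)=\varepsilon\,\mathbb I\{x\ne0\}$ for $3\le t\le T$, and let $\widehat\phi_t=0$ otherwise. Assumption 4.3 holds with $C_0=1$ because $\log3>1$.

Put $u_0=T/(2T+2)\in[1/4,1/2)$. Choose a nondecreasing $C^1$ link into $[0,1]$ with $g(u)+g(-u)=1$ and $g(u)=1/2+u$ on $[-u_0,u_0]$. The true margins lie in this interval.

Each fitted margin at time $t$ is $0$ or $\pm u$, where $u$ is $\gamma$ times the first coordinate of $\Theta_t$. By the symmetry of $g$, the first coordinate of (3) reads

$$
\lambda u/\gamma^2+\sum_s\omega_s\big(g(u)-o_s'\big)=0,
$$

with at most $T$ terms and each $o_s'\in\{0,1\}$. If $u>u_0$, the left side exceeds $u_0-T(1/2-u_0)=0$, a contradiction. The case $u<-u_0$ is symmetric. So Assumption 4.1 holds with $\kappa=1$.

### Step 2: The Regret

Every $\Delta z_s$ lies along the first coordinate, so $V_t$ is diagonal with last entry $\lambda$. Work on the event of Lemma 5.1, and suppose that $t\ge4$ and $a_t=1$. In the rule for $b_t$, arm 1 has score $0$. Arm 2 has score at least

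$$
\langle\Theta_*,\widehat z_{t,2}\rangle+\beta_t\|\widehat z_{t,2}\|_{V_{t-1}^{-1}}\ge-\gamma+\beta_t\varepsilon/\sqrt\lambda>0,
$$

since $\beta_t>\sqrt d$. Hence arm 2 is played in every round $t\ge4$, and

$$
R_T\ge(T-3)\gamma/2\ge T\gamma/4=\tfrac14T^{1-a}\sqrt{d\,d_x/\lambda}.
$$

The same argument applies to any valid confidence radius exceeding $\sqrt d$, so the conclusion does not depend on our choice of constants. ∎
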